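# The Cost of Vibrational Control in Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes a network without measuring its state, by adding zero-mean oscillations to the edge weights. Its usefulness in large networks depends on how the required amplitude grows with size. We study this question for linear networks with scalar nodes. The cost is governed by a flow quantity $\Gamma$, which is within a factor of three of a min-cut ratio. Suppose that the decay rate is certified by a quadratic Lyapunov function within a factor $e^{\eta}$ of $\|x\|^2$. For finite connected networks with reciprocal edges, and any rate below the limit set by the trace, we prove that the least amplitude is asymptotic to $\Gamma/\eta$ when $\eta$ is small and $\Gamma$ is large compared with the local weights. The estimate is uniform in the size and the degrees, and its lower bound holds for every finite digraph. For directed networks with bounded degrees and weights, finite or infinite, we find the exact supremum of the decay rates attainable by bounded vibrations. This gives a necessary and sufficient condition, in terms of cuts and short cycles, for stabilizing a family of such networks with size-independent amplitude and performance. On a nonamenable reciprocal graph, every such system is stabilizable, even if all its nodes are unstable.

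## I. Introduction

Feedback is hard to implement in networks whose states cannot be observed in real time. Vibrational control avoids measurements by making the parameters of a system oscillate according to a fixed schedule. Motivated by deep brain stimulation, Qin, Pasqualetti, Bassett, and van Gerven [1] proposed to apply such oscillations to the existing edges of a network, and gave graph conditions under which this succeeds.

The networks that motivate this approach are very large. A stabilizability condition says little about them if the vibrations, or the transients they cause, must grow with the number of nodes. The averaging arguments in [1] require sufficiently strong and fast inputs, and leave the threshold undetermined. We ask how strong the vibrations must be, and which networks can be stabilized at a cost that does not depend on their size.

**Related work.** Meerkov [2] showed that a nonderogatory matrix whose entries may all vibrate is stabilizable exactly when its trace is negative. The same condition governs stabilization by noise [3] and by rotation [4]. Sufficient conditions for edge-constrained vibrations appear in [1], [5], and periodic inputs for sparse bilinear systems are studied in [6]. To our knowledge, no earlier result determines the least amplitude from the graph. For additive inputs, the step from controllability to its cost in large networks was taken in [7].

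We use several ideas from other areas. Our lower bound is a volume argument in the spirit of data-rate theorems [8]. Flows served by matchings come from link scheduling [9], and matchings across cuts also control the fastest mixing Markov chain [10]. The relation between bounded flows and nonamenability is due to Block and Weinberger [11]; see [12] for a counterpart in algebras of finite-range operators. The logarithm in our converse Lyapunov lemma parallels Peller's estimate for power-bounded operators [13].

**Contribution.** The contributions are threefold. First, we introduce the *load* of a network and show that it bounds the amplitude from below on every finite digraph, whatever the waveform (Theorem 1). Second, for connected reciprocal networks, we construct periodic vibrations that attain this bound up to a universal factor and a local additive term, for Lyapunov functions within a factor $e$ of $\|x\|^2$. The factor tends to one as the Lyapunov function approaches $\|x\|^2$ (Theorem 2). Third, for digraphs with bounded degrees and weights, we determine the supremum of the rates attainable at size-independent cost (Theorem 3). The trace condition is replaced by an isoperimetric condition in which only edges on short cycles count.

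**Notation.** The Euclidean norm and its operator norm are $\|\cdot\|$. We also use
$$\|Q\|_\star=\sup_i\sum_j\max\{|q_{ij}|,|q_{ji}|\},$$
which is at least $\|Q\|$. The digraph of $A$ is $\mathcal G=(\mathcal V,\mathcal E)$, where $(j,i)\in\mathcal E$ if $i\ne j$ and $a_{ij}\ne0$. A *link* is an unordered pair of nodes joined by at least one edge. The network is *reciprocal* if every link carries both edges, with arbitrary signs and weights. A *matching* is a set of disjoint links. The off-diagonal part of $A$ is $A^\circ$. For $S\subseteq\mathcal V$, we write $\bar S=\mathcal V\setminus S$ and $b(S)=\sum_{i\in S}b_i$.

## II. Problem Formulation

### A. Vibrational Control

Following [1], consider
$$\dot x=(A+W(t))x, \tag{1}$$
with transition matrix $\Phi(t,s)$. Until Section V, the network has $n<\infty$ nodes. A *vibrational control* is a measurable $W$ such that
$$w_{ij}\equiv0\ \text{ if }a_{ij}=0,\qquad \lim_{T\to\infty}\frac1T\int_0^Tw_{ij}(t)\,dt=0\ \text{ for all }i,j,$$
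and whose *amplitude* $\operatorname{ess\,sup}_t\|W(t)\|_\star$ is finite. The amplitude is the largest total vibration around one node.

Our lower bounds cover this whole class, including almost periodic inputs and vibrations of the diagonal. The controls we construct are periodic and piecewise smooth, and have zero diagonal.

### B. Performance and Cost

**Definition 1 (Overshoot and distortion).** Let $\lambda\in\mathbb R$ and $B(t)=A+\lambda I+W(t)$. The control achieves *rate $\lambda$ with overshoot $\kappa$* if
$$\|\Phi(t,s)\|\le\kappa e^{-\lambda(t-s)}\quad\text{for all }t\ge s\ge0.$$
It achieves *rate $\lambda$ with distortion $\eta>0$* if some locally Lipschitz symmetric $X(t)$ satisfies, almost everywhere,
$$e^{-\eta}I\preceq X\preceq e^{\eta}I,\qquad \dot X\succeq BX+XB^\top. \tag{2}$$
The infimum of the amplitudes of controls with the latter property is $M^*(\lambda,\eta)$.

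Condition (2) says that $x^\top X^{-1}x$ is a Lyapunov function that decays at rate $2\lambda$ and stays within a factor $e^\eta$ of $\|x\|^2$. It implies overshoot $e^\eta$.

## III. Instability Flows and Network Load

Fix $\lambda$, and put
$$b_i=a_{ii}+\lambda,\qquad \alpha=\|A+\lambda I\|_\star.$$
A node with $b_i>0$ decays too slowly on its own, and a node with $b_i<0$ has damping to spare. We will show that vibrations act by moving the excess from the former to the latter.

An *arc* is an ordered pair of linked nodes. A *flow* is a nonnegative function $f$ on the arcs, with net outflow
$$(\operatorname{div}f)_i=\sum_j\big(f(i,j)-f(j,i)\big).$$
An *oriented matching* is a set of node-disjoint arcs, possibly empty. Let $\mathcal P$ be the convex hull of the indicator vectors of oriented matchings.

**Definition 2 (Load).** The *load* of the network at rate $\lambda$ is
$$\Gamma=\inf\{\gamma\ge0:\ \operatorname{div}f\ge b\ \text{ for some }f\in\gamma\mathcal P\}.$$

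The load is the value of a linear program of the type studied in [9]. For $\phi\in\mathbb R^n$, let $\nu(\phi)$ be the largest weight of a matching when link $\{i,j\}$ has weight $|\phi_i-\phi_j|$. In particular, $\nu(S):=\nu(\mathbf 1_S)$ is the largest number of disjoint links between $S$ and $\bar S$.

**Lemma 1 (Flows and cuts).** For $\gamma\ge0$, one has $\Gamma\le\gamma$ if and only if $\phi^\top b\le\gamma\nu(\phi)$ for all $\phi\ge0$. Moreover, $\Gamma_{\rm cut}\le\Gamma\le3\Gamma_{\rm cut}$, where
$$\Gamma_{\rm cut}=\inf\{\gamma\ge0:\ b(S)\le\gamma\,\nu(S)\ \text{ for all }S\subseteq\mathcal V\}.$$

Thus the load is large exactly when some group of nodes has a large total excess and few disjoint links to the rest. The proofs of all lemmas and theorems are in the Appendix.

## IV. Optimal Vibration Amplitude

### A. Lower Bounds for General Digraphs

**Theorem 1 (Necessary amplitude).** Consider any finite network and a vibrational control of amplitude $M$.

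(i) If it achieves rate $\lambda$ with distortion $\eta$, then
$$\Gamma\le c_\eta\sinh(\eta)\,(M+\alpha),\qquad c_\eta=\min\{\tfrac32,\ 1+\tfrac32(e^\eta-1)\}.$$

(ii) If it achieves rate $\lambda$ with overshoot $\kappa$, then
$$\Gamma\le23\,\kappa^2\log_2(4n)\,(M+\alpha).$$

Part (ii) shows that the obstruction persists, up to a logarithm, when no quadratic Lyapunov function is prescribed.

**Remark 1.** The inputs in [1] have the form $W(t)=V(t/\varepsilon)/\varepsilon$. Let $V$ have amplitude $M_V$, and suppose that $\Gamma>3\alpha\sinh\eta$. By part (i), distortion $\eta$ requires $\varepsilon\le3M_V\sinh(\eta)/\Gamma$.

### B. A Sharp Law for Reciprocal Networks

**Theorem 2 (Optimal amplitude).** For every $\epsilon\in(0,1)$ there are $\eta_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, with the following property. For every finite connected reciprocal network, every $\lambda<-\operatorname{tr}(A)/n$, and every $0<\eta\le\eta_\epsilon$,
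$$\big|\,\eta M^*(\lambda,\eta)-\Gamma\,\big|\le\epsilon\,\Gamma+C_\epsilon\,\alpha. \tag{3}$$
For the same networks and rates, and all $0<\eta\le1$,
$$\tfrac12\Gamma-\alpha\le\eta M^*(\lambda,\eta)\le C(\Gamma+\alpha), \tag{4}$$
where $C$ is a universal constant. The upper bounds are achieved by periodic controls.

Hence $\eta M^*/\Gamma\to1$ along any sequence of such networks with $\eta\to0$ and $\Gamma/\alpha\to\infty$. Rates above $-\operatorname{tr}(A)/n$ are impossible by Liouville's formula.

**Example 1.** Consider connected reciprocal networks with bounded weights and at most $d$ links per node. Let half of the nodes have $a_{ii}=1$ and the others $a_{ii}=-3$. Take $\lambda=1/2$ and $\eta\le1$. These networks all have trace $-n$, but very different costs.

(a) On an $m$-dimensional grid of even side $\ell$, let a coordinate hyperplane separate the two types. This cut gives $\Gamma\ge3\ell/4$. Routing along the perpendicular lines, whose links split into two matchings, gives $\Gamma\le3\ell/2$. For large $n$, the optimal amplitude has order $n^{1/m}/\eta$.

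(b) If the two types form modules joined by $k$ links, then $\Gamma\ge3n/(4k)$.

(c) On an expander, at least $c_0\min\{|S|,|\bar S|\}$ links leave every $S$. König's theorem gives $\nu(S)\ge(c_0/d)\min\{|S|,|\bar S|\}$. Since $b(\mathcal V)<0$, also $b(S)\le\alpha\min\{|S|,|\bar S|\}$. So $\Gamma\le3\alpha d/c_0$, whatever the size and the placement of the unstable nodes.

### C. Control Design

The design prescribes the Lyapunov function and solves for the couplings, so there is no averaging error. Time is divided into *slots*, each carrying an oriented matching.

**Lemma 2 (Transfer along links).** Let the network be reciprocal, let $c\ge b$, and put $s=c-b$. For each slot and each arc $(i,j)$ of its matching, choose a piecewise constant $k(t)$ and a Lipschitz $\theta(t)$ that vanishes at both ends of the slot. With $\rho=\tanh\theta$, define
$$\begin{aligned}
\dot z_i&=c_i-k\rho,&\qquad u_{ij}&=e^{z_i-z_j}\big(\tfrac12\dot\theta+s_i\rho-k\big),\\
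\dot z_j&=c_j+k\rho,& u_{ji}&=e^{z_j-z_i}\big(\tfrac12\dot\theta+s_j\rho+k\big).
\end{aligned} \tag{5}$$
Let $\dot z_l=c_l$ at unmatched nodes, let $z(0)=0$, and set all other entries of $U=[u_{ij}]$ to zero. If $2\max_i|z_i|+\max|\theta|\le\eta$ at all times, then (2) holds for $W=U-A^\circ$.

The variable $z_i$ records the excess accumulated at node $i$, and an active link moves it at speed $k\tanh\theta$. Since $|\theta|\le\eta$, a link of amplitude $M$ has capacity about $M\eta$. The next lemma keeps all accumulations small at once.

**Lemma 3 (Scheduling).** For every $\delta\in(0,1)$ there is an integer $K\ge3/\delta$ with the following property. For any finite network, let $g\in\mathcal P$, and let $P$ be a positive integer such that $Pg$ is integral. Then there are flows $m_1,\dots,m_P$, each a sum of $\lfloor(1+\delta)K\rfloor$ oriented matchings, such that
$$r_p:=\sum_{l\le p}\operatorname{div}(Kg-m_l)$$
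satisfies $\|r_p\|_\infty\le1$ for all $p$, and $r_P=0$.

Appendix E combines these lemmas and adds slots that make the mean of $W$ exactly zero.

**Remark 2 (Nonlinear nodes).** Add to (1) an $L_0$-Lipschitz term $\psi(x)$ with $(x-y)^\top(\psi(x)-\psi(y))\le0$. This covers Lipschitz node dynamics whose slopes are at most $a_{ii}$. Under (2), $\|X^{-1}-I\|\le e^\eta-1$. Differentiating $(x-y)^\top X^{-1}(x-y)$ shows that all solutions approach each other at rate $\lambda-e^\eta(e^\eta-1)L_0$ whenever this number is positive.

## V. Size-Independent Vibrational Stabilizability

We now allow one-way edges and a countable node set, with state space $\ell^2(\mathcal V)$. A family of finite networks is included by taking its disjoint union.

**Assumption 1.** The entries of $A$ are bounded, and each node belongs to at most $d$ links, where $1\le d<\infty$.

### A. General Condition

Let $\mathcal E_R$ be the set of edges that lie on a directed cycle of length at most $R$. Let $\partial_RS$ be the set of edges of $\mathcal E_R$ with exactly one endpoint in $S$. Define
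$$\tau_R=\sup_{0<|S|<\infty}\frac{\sum_{i\in S}a_{ii}-R\,|\partial_RS|}{|S|},\qquad \tau=\lim_{R\to\infty}\tau_R.$$
The sequence $\tau_R$ is nonincreasing, and $\tau$ may be $-\infty$.

**Theorem 3 (Optimal decay rate).** Under Assumption 1:

(i) Every rate $\lambda<-\tau$ is achieved, with finite overshoot, by a periodic vibrational control.

(ii) No rate $\lambda>-\tau$ is achieved with finite overshoot by any vibrational control.

In particular, (1) can be made uniformly exponentially stable if and only if $\tau<0$.

For a single finite network, $\tau$ reduces to the largest mean of $a_{ii}$ over a strongly connected component. For families, the lengths of cycles and the sizes of cuts also matter. The value of $\tau_R$ for a disjoint union is the supremum over its members, so Theorem 3 gives the following.

**Corollary 1 (Scalable stabilization).** Consider a family of finite networks with common bounds on degrees and entries. Its members can be stabilized with a common amplitude bound, overshoot, and positive rate if and only if there are $R$ and $\delta>0$ such that
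$$\sum_{i\in S}a_{ii}\le-\delta|S|+R\,|\partial_RS|$$
for every node set $S$ of every member.

**Example 2.** Take rings with $n\ge3$ nodes and unit edge weights. Let one node have $a_{ii}=1$ and the others $a_{ii}=-1$. Reciprocal rings satisfy Corollary 1. Each one-way ring is also stabilizable. However, the family of one-way rings is not scalably stabilizable, because $\mathcal E_R$ is empty once $n>R$.

### B. Structural Condition

**Corollary 2 (Amenability).** For an infinite digraph of bounded degree, the following are equivalent.

(a) Every $A$ with this digraph and bounded entries can be made uniformly exponentially stable by vibrational control.

(b) This is possible for some such $A$ with $a_{ii}\ge0$ for all $i$.

(c) For some $R$, $\inf_{0<|S|<\infty}|\partial_RS|/|S|>0$.

When these hold, every decay rate is achievable.

Indeed, (c) gives $\tau=-\infty$, which implies (a) and hence (b). If (c) fails, then $\tau_R\ge\inf_ia_{ii}$ for every $R$, so (b) fails. For reciprocal networks, (c) says that the graph is nonamenable.

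**Example 3.** On the infinite reciprocal 3-regular tree with unit weights, vibrations stabilize the system with $a_{ii}=1$ at every node. On the reciprocal lattice $\mathbb Z^2$ with unit weights, let the $a_{ii}$ be independent, equal to $1$ with probability $p>0$ and to $-100$ otherwise. Almost surely there are arbitrarily large squares of unstable nodes. Hence $\tau=1$, however small $p$ is.

## VI. Conclusion

The cost of vibrational stabilization is the cost of transporting instability across the network. For connected reciprocal networks, this gives an asymptotically exact amplitude law. For digraphs with bounded degrees and weights, it gives an exact criterion for stabilization at size-independent cost.

Several questions remain. We have not found the optimal amplitude when the transport must use long one-way cycles, nor the best dependence on $n$ and $\kappa$ in Theorem 1(ii). Our controls may have long periods. Like those in [1], they use knowledge of $A$ and may reverse the signs of couplings.

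## Appendix

### A. Proof of Lemma 1

A *fractional matching* is a nonnegative weighting of the links with total at most one at each node. The *matching polytope* is the convex hull of the matchings. We use two classical facts, due to Balinski and Edmonds (see [14]). An extreme fractional matching consists of node-disjoint links of weight $1$ and odd cycles of weight $1/2$. A fractional matching on a cycle of odd length $\ell$ lies in the matching polytope if its total weight is at most $(\ell-1)/2$.

**Lemma 4.** Let $\omega$ be a fractional matching, and let $Y$ be symmetric with $\|Y\|\le1$. Then both $\frac23\omega$ and $(\omega_{ij}|y_{ij}|)$ lie in the matching polytope.

*Proof.* By linearity we may take $\omega$ extreme, and it suffices to check each odd cycle $C$, of length $\ell$. The first claim follows from $\ell/3\le(\ell-1)/2$. For the second, we need $\sum_{\{i,j\}\in C}|y_{ij}|\le\ell-1$.

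The rows of $Y$ have norm at most one, so $\sum_Cy_{ij}^2\le\ell/2$. Thus $\sum_C|y_{ij}|\le\ell/\sqrt2$, which settles $\ell\ge5$. For $\ell=3$, let $\Sigma$ be the symmetric $3\times3$ matrix with zero diagonal whose other entries are $\pm1$, with $\Sigma_{ij}y_{ij}=|y_{ij}|$. Its eigenvalues are $\pm(2,-1,-1)$. Hence $2\sum_C|y_{ij}|=\operatorname{tr}(\Sigma Y_{CC})\le4$. ∎

*Proof of Lemma 1.* We have $\Gamma\le\gamma$ exactly when $b$ lies in the closed convex set $\gamma\operatorname{div}\mathcal P-\mathbb R^n_{\ge0}$. Since $\max_{f\in\mathcal P}\phi^\top\operatorname{div}f=\nu(\phi)$, separation gives the first claim. Taking $\phi=\mathbf 1_S$ gives $\Gamma_{\rm cut}\le\Gamma$.

Now assume $\Gamma_{\rm cut}<\infty$ and fix $\phi\ge0$. By Lemma 4 and linear programming duality, there are $\pi_i\ge0$ with $\pi_i+\pi_j\ge|\phi_i-\phi_j|$ on links and $\sum_i\pi_i\le\frac32\nu(\phi)$. Let $S_r=\{i:\phi_i>r\}$. Every link leaving $S_r$ has an endpoint $i$ with $|\phi_i-r|\le\pi_i$. So $\nu(S_r)$ is at most the number of such nodes, and
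$$\phi^\top b=\int_0^\infty b(S_r)\,dr\le\Gamma_{\rm cut}\int_0^\infty\nu(S_r)\,dr\le2\Gamma_{\rm cut}\sum_i\pi_i\le3\Gamma_{\rm cut}\,\nu(\phi).\qquad∎$$

### B. Proof of Theorem 1

Put $L=M+\alpha$, so that $\|B(t)\|_\star\le L$. We may assume $L>0$. Define $v_S=\frac12\log\det X_{SS}$, with $v_\emptyset=0$.

**Lemma 5 (Volume balance).** Suppose (2) holds on an interval, and write $X=\cosh(\eta)I+\sinh(\eta)Y$, so that $\|Y\|\le1$. Then
$$\dot v_S\ge\operatorname{tr}B_{SS}-\sinh\eta\sum_{i\in S,\,j\in\bar S}|B_{ij}|\min\{1,\ |y_{ij}|+e^\eta-1\}.$$

*Proof.* Let $G=X_{\bar SS}X_{SS}^{-1}$. By (2),
$$\dot v_S=\tfrac12\operatorname{tr}(X_{SS}^{-1}\dot X_{SS})\ge\operatorname{tr}B_{SS}+\operatorname{tr}(B_{S\bar S}G).$$
We bound the entries of $G$ in two ways. First, $G=\sinh(\eta)Y_{\bar SS}X_{SS}^{-1}$ and $\|X_{SS}^{-1}-I\|\le e^\eta-1$. This gives $|G_{ji}|\le\sinh(\eta)(|y_{ij}|+e^\eta-1)$.

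Second, $X^2\preceq2\cosh(\eta)X-I$. For $\xi\in\mathbb R^S$, it follows that
$$\|X_{SS}\xi\|^2+\|X_{\bar SS}\xi\|^2\le2\cosh(\eta)\|\xi\|\|X_{SS}\xi\|-\|\xi\|^2\le\cosh^2(\eta)\|X_{SS}\xi\|^2.$$
Hence $\|G\|\le\sinh\eta$. ∎

*Proof of (i).* Fix $\phi\ge0$. The function $v(t)=\int_0^\infty v_{\{\phi>r\}}(t)\,dr$ is bounded. At each time, $\omega_{ij}=\max\{|B_{ij}|,|B_{ji}|\}/L$ is a fractional matching. Integrating Lemma 5 over $r$ gives
$$\dot v\ge\sum_i\phi_i(b_i+w_{ii})-L\sinh\eta\sum_{\{i,j\}}|\phi_i-\phi_j|\,\omega_{ij}\min\{1,\ |y_{ij}|+e^\eta-1\}.$$
By Lemma 4, the last sum is at most $c_\eta\nu(\phi)$. The long-run averages of $\dot v$ and $w_{ii}$ vanish, so $\phi^\top b\le c_\eta L\sinh(\eta)\nu(\phi)$. Lemma 1 completes the proof. ∎

**Lemma 6 (Converse Lyapunov estimate).** Let $\Psi_{pl}$, $0\le l\le p<2^m$, be the transition matrices of a discrete-time linear system, with $\|\Psi_{pl}\|\le\kappa$. Put $\chi=\kappa^2(m+1)$. There are symmetric $X_p$ with
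$$\chi^{-1}I\preceq X_p\preceq\chi I,\qquad X_{p+1}\succeq\Psi_{p+1,p}X_p\Psi_{p+1,p}^\top.$$

*Proof.* Let $\mathcal H$ be the direct sum of copies of $\mathbb R^n$, one for each dyadic interval $J\subseteq\{0,\dots,2^m-1\}$. Let $J^-$ and $J^+$ be the left and right halves of $J$, with $J^\pm=J$ for singletons, and let $o(J)=\min J^+$.

Define $F_l:\mathbb R^n\to\mathcal H$ to have block $\Psi_{o(J),l}$ when $l\in J^-$. Define $G_p:\mathcal H\to\mathbb R^n$ to have block $\Psi_{p,o(J)}$ when $p\in J^+$. All other blocks are zero, so $\|F_l\|^2,\|G_p\|^2\le\chi$. For $l\le p$, exactly one $J$ has $l\in J^-$ and $p\in J^+$. Therefore $G_pF_l=\Psi_{pl}$.

Let $\Pi_p$ be the orthogonal projection onto the sum of the ranges of $F_0,\dots,F_p$, and set $X_p=G_p\Pi_pG_p^\top$. Then $X_p\preceq\chi I$, and $G_p\Pi_pF_p=I$ gives $X_p\succeq\chi^{-1}I$. The last inequality follows from $\Pi_{p+1}\succeq\Pi_p$ and $G_{p+1}\Pi_p=\Psi_{p+1,p}G_p\Pi_p$. ∎

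*Proof of (ii).* The transition matrix $\Psi$ of $B$ satisfies $\|\Psi(t,s)\|\le\kappa$ for $t\ge s$. Fix $S$. If $\nu(S)=0$, then $S$ is decoupled, and Liouville's formula gives $b(S)\le0$.

Otherwise, let $m=\lceil\log_2n\rceil\ge1$ and $T=2^m/L$. The zero-mean condition gives a $t_0$ with $\int_{t_0}^{t_0+T}\sum_{i\in S}w_{ii}\,dt\ge-1$. Apply Lemma 6 at the times $t_p=t_0+p/L$, and put
$$X(t)=\Psi(t,t_p)X_p\Psi(t,t_p)^\top\quad\text{on }[t_p,t_{p+1}).$$
On each such interval $\|\Psi(t,t_p)^{\pm1}\|\le e$, so (2) holds with $e^\eta=e^2\chi$. At the times $t_p$, the function $v_S$ can only jump upward.

By König's theorem, $\nu(S)$ nodes cover the links leaving $S$. Hence $\sum_{i\in S,j\in\bar S}|B_{ij}|\le L\nu(S)$. Integrating Lemma 5 gives
$$Tb(S)-1\le n\log(e^2\chi)+\tfrac12e^2\chi\,TL\,\nu(S).$$
Since $TL\ge n$ and $\chi\ge2$, this implies $b(S)\le e^2\chi L\,\nu(S)$. Lemma 1 yields $\Gamma\le3e^2\chi L\le23\kappa^2\log_2(4n)L$. ∎

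### C. Proof of Lemma 2

Let $Z=\operatorname{diag}(e^{z_i})$. Let $\Theta$ be symmetric, with entry $\theta$ on each active pair and zero elsewhere. Put $Q=e^\Theta$ and $X=ZQZ$. Then $X$ is locally Lipschitz, with spectrum in $[e^{-\eta},e^\eta]$.

Here $B=\operatorname{diag}(b)+U$. With $\tilde B=Z^{-1}BZ-\operatorname{diag}(\dot z)$,
$$\dot X-BX-XB^\top=Z\big(\dot Q-\tilde BQ-Q\tilde B^\top\big)Z.$$
The middle factor is block diagonal. At an unmatched node $l$ it equals $2s_l\ge0$. On an active pair, (5) gives
$$\tilde B=\tfrac12\dot\theta H+\begin{bmatrix}-s_i&-k\\k&-s_j\end{bmatrix}(I-\rho H),\qquad H=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
There $Q=e^{\theta H}$, so $\dot Q=\dot\theta HQ$ and $(I-\rho H)Q=I/\cosh\theta$. The block therefore equals $2\operatorname{diag}(s_i,s_j)/\cosh\theta\succeq0$. ∎

### D. Proof of Lemma 3

We round all $P$ flows at once. Build an auxiliary network with vertices $i_p,i_p^{\rm in},i_p^{\rm out}$ for $i\in\mathcal V$ and $1\le p\le P$. Add one root vertex, which serves as $i_{P+1}$ for every $i$. Assign the following real values to arcs:

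- $Kg(i,j)$ to $i_p^{\rm out}\to j_p^{\rm in}$;
- $K\sum_jg(i,j)$ to $i_p\to i_p^{\rm out}$;
- $K\sum_jg(j,i)$ to $i_p^{\rm in}\to i_p$;
- $pK(\operatorname{div}g)_i$ to $i_{p+1}\to i_p$.

These values are conserved at every vertex. By the integrality theorem for circulations [14], each can be rounded up or down to an integer while preserving conservation.

Let $m_p(i,j)$ be the rounded value on $i_p^{\rm out}\to j_p^{\rm in}$. By conservation, the rounded value on $i_{p+1}\to i_p$ is $\sum_{l\le p}(\operatorname{div}m_l)_i$. Thus $\|r_p\|_\infty\le1$. Also $r_P=0$, since the values for $p=P$ were already integers.

It remains to split $m_p$ into matchings. For a multigraph, let $\chi^*$ be the maximum of its largest degree and the ratios $2|E(S)|/(|S|-1)$ over odd sets with $|S|\ge3$. Here $E(S)$ is the set of edges inside $S$. Kahn's theorem [15] states that for every $\delta'>0$ there is $D$ such that every multigraph with $\chi^*\ge D$ splits into at most $(1+\delta')\chi^*$ matchings. If $\chi^*<D$, greedy coloring uses at most $2D$ matchings.

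View $m_p$ as a multigraph. Its degrees are at most $K+2$. Since $g\in\mathcal P$, an odd set of size $u$ contains at most $K(u-1)/2+u(u-1)$ edges. The ratio for this set is therefore at most
$$\min\Big\{K+2u,\ (K+2)\frac u{u-1}\Big\}\le K+2\sqrt K+4.$$
Take $\delta'=\delta/2$ and $K$ large, and pad with empty matchings. ∎

### E. Proof of Theorem 2

The lower bounds follow from Theorem 1(i), since $c_\eta\sinh(\eta)/\eta$ tends to $1$ as $\eta\to0$ and is below $2$ for $\eta\le1$. The upper bound in (4) follows from (3), because $M^*$ is nonincreasing in $\eta$. It remains to prove the upper bound in (3). We may assume $n\ge2$ and $\eta\le1$.

*Step 1: Parameters.* The network is connected and $b(\mathcal V)<0$, so some flow has divergence strictly greater than $b$ at every node. In particular, $\Gamma<\infty$. Let $\gamma=\Gamma+\alpha$. Mixing a small amount of this flow into an optimal one gives a point of $\gamma\mathcal P$ with the same strict inequalities. Rational points are dense in $\mathcal P$, so some rational $g\in\mathcal P$ satisfies $c:=\gamma\operatorname{div}g\ge b$. Note that $|c_i|\le\gamma$ and $0\le s_i\le2\gamma$.

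Fix $\delta\in(0,1/8)$, take $K$ from Lemma 3, and set
$$N=\lfloor(1+\delta)K\rfloor+3,\qquad q=\frac{\delta\eta}{8K},\qquad h=\frac{Kq}{\gamma N},\qquad\theta_0=(1-\delta)\eta.$$
Then $N\le(1+2\delta)K$ and $q/h\le(1+2\delta)\gamma$. Choose a multiple $P$ of $4n$ with $Pg$ integral. A slot lasts $h$, a *frame* consists of $N$ slots, and a *round* consists of $P$ frames.

*Step 2: Pulses.* We use Lemma 2 with two kinds of pulses.

In a *transfer* of sign $\sigma=\pm1$ on the arc $(i,j)$, the function $\theta$ moves linearly from $0$ to $\sigma\theta_0$ in time $\delta h$. It stays there for time $(1-2\delta)h$, and then returns linearly to $0$. We take $k=0$ on the ramps and $k=\sigma k_0$ on the plateau, where
$$k_0=\frac q{(1-2\delta)h\tanh\theta_0}.$$
Apart from the drift $c$, a transfer lowers $z_i$ by $q$ and raises $z_j$ by $q$. Reversing $\sigma$ leaves $z(t)$ unchanged and reverses $u_{ij}(t)$ and $u_{ji}(t)$.

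In a *rotation*, $\theta=0$ and $k$ is constant. It has no effect on $z$.

*Step 3: Schedule.* Let $\mu_{ij}=\max\{|a_{ij}|,|a_{ji}|\}$. The multigraph with $\lceil n\mu_{ij}/\alpha\rceil$ copies of each link has degrees below $2n$. Greedy coloring splits it into $4n$ *balancing matchings*, which we assign cyclically to the frames. Link $\{i,j\}$ then occurs in at least $P\mu_{ij}/(4\alpha)$ frames of a round. Fix an orientation $(i,j)$ of every link.

One period consists of four rounds, indexed by $(\sigma,\sigma')\in\{\pm1\}^2$. All transfers in a round have sign $\sigma$. The first $N-3$ slots of frame $p$ perform transfers on the oriented matchings that form $m_p$. In the last three slots, each link of the frame's balancing matching performs:

1. a transfer on $(j,i)$ if $\sigma'=+1$, or on $(i,j)$ if $\sigma'=-1$;
2. a rotation on $(i,j)$ with $k=k_{ij}^{\sigma'}$, to be chosen below;
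3. the transfer on the arc opposite to the first.

These two transfers cancel in $z$, and $Nhc=qK\operatorname{div}g$. Hence $z=qr_p$ at the end of frame $p$, and $z=0$ at the end of each round. At all times,
$$|z_i|\le q+Kq+Nq\le4Kq=\delta\eta/2.$$
Thus Lemma 2 applies, and $U$ has period $4PNh$.

*Step 4: Zero mean.* Transfers contribute nothing to the integral of $U$ over a period, because the two values of $\sigma$ cancel.

During the rotations of $(i,j)$, we have $z_i-z_j=\zeta(t)+2\sigma'q$. Here time is measured from the start of the round. The function $\zeta$ is the same in all four rounds, does not depend on the rotation gains, and satisfies $|\zeta|\le1$. Let $I_\pm$ be the integral of $e^{\pm\zeta}$ over these rotations in one round. Then $I_\pm\ge Ph\mu_{ij}/(12\alpha)$.

By (5), the means of $u_{ij}$ and $u_{ji}$ equal $a_{ij}$ and $a_{ji}$ exactly when
$$\begin{bmatrix}e^{2q}&e^{-2q}\\e^{-2q}&e^{2q}\end{bmatrix}\begin{bmatrix}k_{ij}^+\\k_{ij}^-\end{bmatrix}=2PNh\begin{bmatrix}-a_{ij}/I_+\\a_{ji}/I_-\end{bmatrix}.$$
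The entries on the right have size at most $24N\alpha\le48K\alpha$. The inverse of the matrix has $\infty$-norm $1/(2\sinh2q)\le1/(4q)$. So the solution satisfies
$$|k_{ij}^\pm|\le\frac{96K^2\alpha}{\delta\eta}.$$
With these gains, $W=U-A^\circ$ is a vibrational control.

*Step 5: Amplitude.* At each time $U$ is supported on a matching, so $\|W\|_\star\le\max|u_{ij}|+\alpha$. During rotations, $\eta|u_{ij}|\le288K^2\alpha/\delta$. During transfers, (5) gives
$$\eta|u_{ij}|\le\gamma\,e^{\delta\eta}\left[\frac{(1+2\delta)\,\eta}{(1-2\delta)\tanh((1-\delta)\eta)}+\frac{8K\eta}{\delta^2}+2\eta^2\right].$$
The factor multiplying $\gamma$ does not depend on the network. As $\eta\to0$, it tends to $(1+2\delta)/((1-2\delta)(1-\delta))$. Choose $\delta$, and then $\eta_\epsilon$, so that it is at most $1+\epsilon$. Since $\gamma=\Gamma+\alpha$, this proves (3). ∎

### F. Proof of Theorem 3

Let $D=\operatorname{diag}(a_{ii})$ and $\alpha_0=\|A\|_\star$. On $\ell^2(\mathcal V)$, the transition operator is given by the norm-convergent Peano–Baker series.

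*Proof of (i).* Choose $\lambda'\in(\lambda,-\tau)$ and $R$ with $\tau_R\le-\lambda'$. Then $\sum_{i\in S}(a_{ii}+\lambda')\le R|\partial_RS|$ for every finite $S$.

*Step 1: A bounded flow.* We claim that some $f:\mathcal E_R\to[-R,R]$ satisfies
$$(\operatorname{div}f)_i\ge a_{ii}+\lambda'\quad\text{for all }i. \tag{6}$$
By Gale's feasibility theorem [16], the constraints (6) on a finite set $F$ can be met if the cut inequality above holds for all $S\subseteq F$. Each constraint involves finitely many edges. Compactness of $[-R,R]^{\mathcal E_R}$ proves the claim.

*Step 2: Realizing shears.* A *layer* is a matrix $\Lambda$ with bounded entries, supported on node-disjoint edges of $\mathcal G$. It satisfies $\Lambda^2=0$. Given layers $\Lambda_1,\dots,\Lambda_J$, put
$$U(t)=Je^{Dt}\Lambda_pe^{-Dt}\quad\text{for }t\in[(p-1)/J,\ p/J). \tag{7}$$
Then $U$ is bounded and supported on $\mathcal E$. Substituting $y=e^{-Dt}x$ shows that the transition operator of $D+U(t)$ over $[0,1]$ is
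$$e^D(I+\Lambda_J)\cdots(I+\Lambda_1).$$

*Step 3: Realizing the flow.* Let $T_{ji}(s)=I+s\,\mathbf e_j\mathbf e_i^\top$, which is a shear along $(i,j)$ if that edge exists. For each $(i,j)\in\mathcal E_R$, choose a directed cycle $C_{ij}$ through it of length at most $R$. For distinct $k,l,p$,
$$T_{kl}(s)T_{lp}(1)T_{kl}(-s)T_{lp}(-1)=T_{kp}(s).$$
By induction along the return path, $T_{ij}(s)$ is a product of at most $4^R$ shears along edges of $C_{ij}$, with parameters $\pm s$ and $\pm1$.

Let $\Omega(\mu)=T_{ij}(\mu)T_{ji}(-1/\mu)T_{ij}(\mu)$. The product $\Omega(\mu)\Omega(-1)$ multiplies $x_i$ by $\mu$ and $x_j$ by $1/\mu$, and fixes the other coordinates. Take $\mu=e^{-f(i,j)}$. This diagonal map is thus a product of boundedly many shears along $C_{ij}$, with parameters of size at most $e^R$.

The number of chosen cycles that meet a given one is bounded in terms of $d$ and $R$. Hence they split into finitely many classes of node-disjoint cycles. Perform the shears of each class in parallel. This writes $e^{-\operatorname{diag}(\operatorname{div}f)}$ as a finite product of factors $I+\Lambda_p$. By (6) and (7), there is a bounded $U_0$ on $[0,1]$ whose transition operator has norm at most $e^{-\lambda'}$.

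*Step 4: Zero mean.* Repeat $U_0$ a total of $m$ times. Then apply, for one time unit, a control $U_1$ with
$$\int_0^1U_1\,dt=(m+1)A^\circ-m\int_0^1U_0\,dt.$$
To construct $U_1$, split $\mathcal E$ into $4d$ sets of node-disjoint edges and use (7), with one layer for each set. Each entry of $\int U_1$ is the corresponding layer entry times a factor of at least $e^{-2\alpha_0}$. So layer entries of size at most $C_1m$ suffice, with $C_1$ independent of $m$.

Extend the resulting $U$ periodically. Then $W=U-A^\circ$ is a vibrational control, and for large $m$,
$$\|\Phi(m+1,0)\|\le e^{\alpha_0}(1+C_1m)^{4d}e^{-\lambda'm}\le e^{-\lambda(m+1)}.$$
Periodicity and boundedness give a finite overshoot. ∎

*Proof of (ii).* Let $W$ have amplitude $M$ and achieve rate $\lambda$ with overshoot $\kappa$. Assume $\tau>-\infty$, put $L=M+\alpha_0$, and fix $T>0$. We show that
$$T\tau\le\log\kappa-\lambda T. \tag{8}$$
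Letting $T\to\infty$ then gives $\lambda\le-\tau$.

*Step 1: Nearly extremal sets.* For each $R$, choose a finite nonempty $S_R$ with
$$\sum_{i\in S_R}a_{ii}-R|\partial_RS_R|\ge(\tau-1/R)|S_R|.$$
Since the diagonal is bounded, $|\partial_RS_R|/|S_R|\to0$.

Let $n_q(S)$ count the edges of $\mathcal E_q$ with at least one endpoint in $S$. Pass to a subsequence of $R$ along which $p_q=\lim n_q(S_R)/|S_R|$ exists for every $q$. The numbers $p_q$ are nondecreasing and have a limit $p_\infty\le2d$.

*Step 2: A finite comparison system.* Fix integers $r\ge1$ and $q\ge2$, and let $S=S_R$ with $R\ge q$. By the zero-mean condition, some interval of length $T$ satisfies $\int\sum_{i\in S}w_{ii}\,dt\ge-1/R$. Write $\Phi$ for the transition operator over this interval.

Call an edge *retained* if it belongs to $\mathcal E_q$ and has both endpoints in $S$. Restrict $A+W(t)$ to $S$, keeping only the diagonal and the retained edges. Let $\hat\Phi$ be the transition matrix of this finite system over the same interval. Liouville's formula and Hadamard's inequality give
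$$T(\tau-1/R)|S|-1/R\le\log\det\hat\Phi\le\sum_{i\in S}\log\|\hat\Phi\mathbf e_i\|. \tag{9}$$

*Step 3: Few nodes are affected by the deletion.* Call an edge *bad* if it belongs to $\mathcal E_{rq}$, has an endpoint in $S$, and is not retained. There are at most $n_{rq}(S)-n_q(S)+|\partial_qS|$ bad edges.

Call $i\in S$ *good* if no bad edge has an endpoint within $r$ links of $i$. Let $\beta$ be the fraction of nodes of $S$ that are not good. Since $\partial_qS\subseteq\partial_RS$,
$$\limsup_{R\to\infty}\beta\le2(d+1)^r(p_\infty-p_q). \tag{10}$$

Let $i$ be good, and let $F$ be the set of nodes reachable from $i$ along at most $r$ retained edges. Each $j\in F$ has a walk back to $i$ in $\mathcal G$ of length at most $r(q-1)$. So every walk in $\mathcal G$ from $i$ to $j$ with at most $r$ edges is part of a closed walk of length at most $rq$. All its edges therefore lie in $\mathcal E_{rq}$. Its first edge that is not retained would start in $S$ and would be bad. Hence the walk uses only retained edges.

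*Step 4: Comparing columns.* The $(j,i)$ entry of a Peano–Baker term is a sum over walks from $i$ to $j$, with diagonal steps allowed. Truncate the series for $\hat\Phi\mathbf e_i$ and $\Phi\mathbf e_i$ at order $r$. For good $i$, Step 3 shows that the two truncations agree on $F$, and the first vanishes outside $F$. With $\xi_r=\sum_{k>r}(LT)^k/k!$, it follows that
$$\log\|\hat\Phi\mathbf e_i\|\le g_r:=\log\big(\kappa e^{-\lambda T}+2\xi_r\big).$$
For all other nodes of $S$, $\log\|\hat\Phi\mathbf e_i\|\le LT$. Dividing (9) by $|S|$ gives
$$T\tau-(T+1)/R\le g_r+\beta\,|LT-g_r|.$$
Let $R\to\infty$, then $q\to\infty$ using (10), and finally $r\to\infty$. This proves (8). ∎

## References

[1] Y. Qin, F. Pasqualetti, D. S. Bassett, and M. van Gerven, "Vibrational control of complex networks," arXiv:2408.08263, 2024.

[2] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, no. 4, 1980.

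[3] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, pp. 451–461, 1983.

[4] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, pp. 412–438, 2007.

[5] A. M. Nobili, Y. Qin, C. A. Avizzano, D. S. Bassett, and F. Pasqualetti, "Vibrational stabilization of complex network systems," arXiv:2308.05823, 2023.

[6] B. Gharesifard, "Stabilization of bilinear sparse matrix control systems using periodic inputs," *Automatica*, vol. 77, pp. 239–245, 2017.

[7] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 40–52, 2014.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, pp. 413–436, 2004.

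[9] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inf. Theory*, vol. 34, pp. 910–917, 1988.

[10] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816, 2021.

[11] J. Block and S. Weinberger, "Aperiodic tilings, positive scalar curvature, and amenability of spaces," *J. Amer. Math. Soc.*, vol. 5, pp. 907–918, 1992.

[12] G. Elek, "The K-theory of Gromov's translation algebras and the amenability of discrete groups," *Proc. Amer. Math. Soc.*, vol. 125, pp. 2551–2553, 1997.

[13] V. V. Peller, "Estimates of functions of power bounded operators on Hilbert spaces," *J. Operator Theory*, vol. 7, pp. 341–372, 1982.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[15] J. Kahn, "Asymptotics of the chromatic index for multigraphs," *J. Combin. Theory Ser. B*, vol. 68, pp. 233–254, 1996.

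[16] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, pp. 1073–1082, 1957.
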